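# Social optimum of finite mean field games with linear arrival congestion and an entropy penalty: sharp uniqueness thresholds in the finite and infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far uniqueness for the social optimum problem of Niu, Huang, Ren, Yao and Zhang extends to costs that couple different states through linear congestion at the point of arrival. The costs also contain arbitrary travel constants, a monotone $C^1$ state cost and an entropy penalty of weight $\sigma$. Initial distributions are positive. For local congestion of strength $\kappa\le4\sigma$, the finite-horizon solution and the stationary solution are unique. For every $\kappa>4\sigma$, we construct games of both kinds with at least three solutions. For positive semidefinite congestion kernels with entries in $[0,\kappa]$ and monotone $C^1$ terminal costs, we find the exact worst-case threshold at every horizon $N$. It is asymptotic to $\sigma\sqrt{8/N}$, and its stationary counterpart is zero. The competitive model with the same costs has a unique solution for every $\kappa$.

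## 1. Introduction

Mean field games (MFGs), due to Lasry and Lions [1] and to Huang, Malhamé and Caines [2], describe large populations whose members interact through their distribution. A basic principle of the theory is that aversion to crowds, expressed as monotonicity of the costs, gives uniqueness. Without monotonicity there can be several equilibria [3].

Gomes, Mohr and Souza [4] introduced a competitive model with discrete time and finitely many states, called a finite MFG. Niu, Huang, Ren, Yao and Zhang [5] proposed a cooperative version, which they call the social optimum problem. At each time, the entire transition matrix minimizes the cost of the population, with the individual costs at the next time held fixed. The two models differ when the cost in one state depends on the strategies of other states. In [5], uniqueness is proved under a monotonicity assumption, (A4). In both examples of that paper, however, the term coupling different states is removed before uniqueness is established.

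Several uniqueness results are known for related models. Cardaliaguet and Lehalle [6] treat competitive games with monotone interaction through the controls. Carmona, Dayanikli, Delarue and Laurière [7] prove uniqueness under strict monotonicity for an interpolation between competition and cooperation. Cui and Koeppl [8] obtain a contraction for finite competitive games with a sufficiently large entropy weight. Cecchin, Di Persio and Fraccarolo [9] prove uniqueness on any horizon for a non-separable finite-state game whose monotonicity constant dominates the interaction. These results do not cover the system of [5].

We restore the coupling term and ask exactly how large it may be. Our costs combine the arrival congestion of Example 1 in [5] with the entropy penalty of Example 2. The main contributions are the following.

(1) For local linear congestion and monotone $C^1$ state costs, the worst-case uniqueness threshold is $\kappa=4\sigma$, both over finite horizons and for stationary solutions. Adding a state congestion $\alpha m_i$ does not move it, however large $\alpha$ is. In this family, (A4) can hold only for travel constants of the form $b_{ij}=b_i'+b_j''$.

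(2) For positive semidefinite kernels with entries in $[0,\kappa]$, the threshold at horizon $N\ge2$ is $4\sigma/t_N$, where
$$t_1=0,\qquad t_{n+1}=\tfrac12\Big(t_n+\sqrt{t_n^2+4}\Big).\tag{1}$$
Exactness uses terminal costs that depend monotonically on the distribution. With a constant terminal cost, our counterexample needs one more period. For stationary solutions, no $\kappa>0$ guarantees uniqueness.

(3) If the entropy is replaced by the penalty of Example 1 in [5], uniqueness fails for every positive choice of weights, with eight states and suitable travel constants. This example has some empty states.

The uniqueness proofs use the duality pairing of [1] on the linearized system, together with a standard continuation argument. The nondegeneracy notion corresponds to the stability notion of Briani and Cardaliaguet [10]. The new step is to bound the negative term created by cooperation in terms of Fisher information. For local congestion, the bound is the information lost when agents merge into one state, and this loss telescopes in time.

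Section 2 states the problem, and Section 3 derives and linearizes the optimality equations. Sections 4 and 5 treat finite-horizon and stationary solutions. Section 6 contains the counterexamples, and Section 7 concludes.

## 2. The social optimum problem with arrival congestion

Let $\mathcal S=\{1,\dots,s\}$ with $s\ge2$, and let $\mathbb P$ be the probability simplex on $\mathcal S$. For $m\in\mathbb P$, a stochastic matrix $P\in\mathbb P^s$ and $U\in\mathbb R^s$, put
$$H(m,P,U)=\sum_{i,j}m_iP_{ij}\big(c_{ij}(m,P)+U_j\big).$$
The following definitions are those of [5], except that the terminal cost $G$ may depend on the distribution.

**Definition 2.1.** (P1) Given $m^0$, $G$ and a horizon $N$, find $P^n\in\operatorname{argmin}_PH(m^n,P,U^{n+1})$ for $0\le n<N$ such that
$$U_i^n=\sum_jP^n_{ij}\big(c_{ij}(m^n,P^n)+U^{n+1}_j\big),\qquad m^{n+1}=m^nP^n,\qquad U^N=G(m^N).\tag{2}$$

**Definition 2.2.** A stationary solution consists of $m$, $U$, a number $\lambda$ and a minimizer $P$ of $H(m,\cdot,U)$ such that $m=mP$ and
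$$U_i+\lambda=\sum_jP_{ij}\big(c_{ij}(m,P)+U_j\big).$$
Vectors $U$ that differ by a constant are identified.

Except in Theorem 4.3 and its proof, the transition cost is
$$c_{ij}(m,P)=b_{ij}+f_i(m)+\sum_kK_{jk}(mP)_k+\sigma\ln P_{ij},\tag{3}$$
where $b_{ij}\in\mathbb R$, $\sigma>0$ and $0\ln0=0$. The congestion terms of [5, Example 1] correspond to $f(m)=\alpha m$ and $K=\kappa\,\mathrm{Id}$.

Dividing all costs by $\sigma$, we take $\sigma=1$ in the proofs. Whenever we assert that there are three solutions, their distributions are pairwise different.

## 3. Properties of the optimal strategy

We use the following assumptions, where $\kappa>0$.

**(B1)** The matrix $K$ is symmetric and positive semidefinite. The map $f:\mathbb P\to\mathbb R^s$ is $C^1$ and monotone, meaning that $(m-m')\cdot(f(m)-f(m'))\ge0$. In (P1), $G$ is also $C^1$ and monotone, and $m^0$ has positive entries.

**(B2)** (Local congestion.) $K$ is diagonal and $0\le K_{jj}\le\kappa$.

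**(B3)** (Nonlocal congestion.) $0\le K_{jk}\le\kappa$ for all $j,k$.

Assumption (B1) is in force throughout this section. We write $g^n=Km^n$.

### 3.1. The optimality equations

**Lemma 3.1.** Solutions of (P1) are exactly the sequences with positive stochastic $P^n$, $m^{n+1}=m^nP^n$ and $U^N=G(m^N)$ that satisfy
$$\ln P^n_{ij}+b_{ij}+2g^{n+1}_j+U^{n+1}_j=U^n_i-f_i(m^n)+\sum_kP^n_{ik}g^{n+1}_k\tag{4}$$
for all $i,j,n$. Stationary solutions are characterized in the same way, with $m=mP$, no time indices, and $U_i+\lambda$ on the right.

**Proof.** For positive $m$, the function $H$ is strictly convex in $P$. Since $p\ln p$ has slope $-\infty$ at zero, its minimizer is positive. The congestion part of $H$ is $(mP)\cdot K(mP)$, so the first-order condition says that the left side of (4) is independent of $j$. Averaging that side with weights $P^n_{ij}$ and using (2) identifies its value. These steps are reversible.

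In the stationary case, every row with $m_i>0$ is positive for the same reason. Hence $m=mP$ is positive, and the argument applies. $\square$

With the weights $w_{ij}=e^{-b_{ij}}$ and $\Lambda^n_i=\sum_kw_{ik}\exp(-2g^{n+1}_k-U^{n+1}_k)$, equation (4) is equivalent to
$$P^n_{ij}=\frac{w_{ij}\exp(-2g^{n+1}_j-U^{n+1}_j)}{\Lambda^n_i},\qquad U^n_i=f_i(m^n)-\ln\Lambda^n_i-\sum_kP^n_{ik}g^{n+1}_k.\tag{5}$$

### 3.2. The linearized equations

The distributions are smooth functions of the positive transition matrices. Thus (4) has $s^2$ equations and $s^2$ free unknowns per period, where we normalize $U_1=0$ in the stationary case. A solution is *nondegenerate* if the linearization of (4) at that solution has only the zero solution.

Fix a solution of (4) and a solution of its linearization, marked by $\delta$. Let $(X_n)$ be the Markov chain with marginals $m^n$ and transitions $P^n$. Define
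$$\xi_n=\frac{\delta P^n_{X_nX_{n+1}}}{P^n_{X_nX_{n+1}}},\qquad Y_n=\frac{\delta m^n_{X_n}}{m^n_{X_n}},\qquad D_n=Y_n+\xi_n-Y_{n+1},$$
and the Fisher informations $F_n=\mathbb E\xi_n^2$ and $I_n=\mathbb EY_n^2$. Sums over $n$ run from $0$ to $N-1$. In the stationary case they contain only the term $n=0$.

Differentiating the normalizations and the forward equation gives
$$\mathbb EY_n=0,\qquad\mathbb E[\xi_n\mid X_n]=0,\qquad\mathbb E[D_n\mid X_{n+1}]=0.\tag{6}$$
Computing $\mathbb E(Y_n+\xi_n)^2$ in two ways, we obtain $\mathbb ED_n^2=I_n+F_n-I_{n+1}$. We have $I_0=0$ in (P1) and $I_0=I_1$ in the stationary case. In both cases,
$$\sum_n\mathbb ED_n^2\le\sum_nF_n.\tag{7}$$

**Lemma 3.2.** Let
$$Q_n=\mathbb E\big[(Y_n+2\xi_n)\,\delta g^{n+1}_{X_{n+1}}\big]-\mathbb E\big[Y_n\xi_n\,g^{n+1}_{X_{n+1}}\big].$$
Then $\sum_n(F_n+Q_n)\le0$. If all $F_n$ vanish, the linearized solution is zero.

**Proof.** Abbreviate $g=g^{n+1}_{X_{n+1}}$. The linearization of (4) is
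$$\xi_n+2\delta g+\delta U^{n+1}_{X_{n+1}}=\delta U^n_{X_n}-\big(Df(m^n)\delta m^n\big)_{X_n}+\mathbb E[\delta g+\xi_ng\mid X_n].\tag{8}$$
Multiply by $Y_n+\xi_n$ and take expectations. By (6),
$$F_n+Q_n+\delta m^n\cdot Df(m^n)\delta m^n=\delta m^n\cdot\delta U^n-\delta m^{n+1}\cdot\delta U^{n+1}.$$
The term containing $Df$ is nonnegative. In (P1), the right sides sum to $-\delta m^N\cdot DG(m^N)\delta m^N\le0$. In the stationary case the right side is zero, and the additional term $\delta\lambda$ contributes nothing because $\mathbb E(Y_0+\xi_0)=0$.

If all $F_n$ vanish, then $\delta P$, $\delta m$ and $\delta g$ vanish. In (P1), equation (8) gives $\delta U=0$ by backward induction. In the stationary case it gives $\delta U_j=\delta U_i+\delta\lambda$ for all $i,j$, so $\delta\lambda=0$ and $\delta U=0$. $\square$

### 3.3. From nondegeneracy to uniqueness

**Lemma 3.3.** Consider either problem. Suppose that, for each $\tau\in[0,1]$, every solution with data $(\tau b,\tau f,\tau K,\tau G)$ is nondegenerate. Then the original problem has exactly one solution.

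**Proof.** In (P1), backward induction in (5) bounds $U$ uniformly in $\tau$. In the stationary problem, the ratios $\Lambda_i/\Lambda_1$ are bounded above and below by ratios of weights. This bounds $U_i-U_1$, and then $\lambda$. In both cases (5) bounds $P$ away from zero.

The set of pairs consisting of $\tau$ and a solution is therefore compact. By the implicit function theorem, the number of solutions is finite and locally constant in $\tau$. At $\tau=0$, equation (5) forces every cost vector to be constant and every row to be uniform. So this number is one. $\square$

## 4. Solutions with initial-terminal value

### 4.1. Local congestion

**Theorem 4.1.** (i) If (B1) and (B2) hold and $\kappa\le4\sigma$, then (P1) has exactly one solution for every $N$.

(ii) Let $\kappa>4\sigma$ and $\alpha\ge0$. There is a four-state instance of (P1) satisfying (B1), with $f(m)=\alpha m$, $K=\kappa\,\mathrm{Id}$ and constant $G$, that has at least three solutions. If $G$ may be affine and monotone, any horizon $N\ge2$ can be prescribed.

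**Proof.** Part (ii) is proved in Section 6.1.

For (i), write $g=g^{n+1}_{X_{n+1}}$. Since $K$ is diagonal, $\delta g=gY_{n+1}$. Substitute $Y_n=D_n+Y_{n+1}-\xi_n$ in $Q_n$. The term $\mathbb E[gD_nY_{n+1}]$ vanishes by (6), leaving
$$Q_n=\mathbb E\Big[g\Big(Y_{n+1}^2+\big(\xi_n-\tfrac12D_n\big)^2\Big)\Big]-\tfrac14\mathbb E\big[gD_n^2\big].\tag{9}$$
All masses are less than one, so $\rho=\frac14\max_{n,j}g^{n+1}_j<1$. By (7) and (9),
$$\sum_nQ_n\ge-\rho\sum_n\mathbb ED_n^2\ge-\rho\sum_nF_n.$$
Lemma 3.2 now shows that the solution is nondegenerate. The assumptions are preserved when the data are multiplied by $\tau\in[0,1]$, so Lemma 3.3 applies. $\square$

### 4.2. Nonlocal congestion

The sequence (1) satisfies $t_{n+1}=t_n+1/t_{n+1}$, and $t_2=1$. Hence $t_{n+1}^2-t_n^2=2-t_{n+1}^{-2}$, which gives $t_N\sim\sqrt{2N}$.

**Lemma 4.1.** For all $F_0,\dots,F_{N-1}\ge0$,
$$2\sum_{n=1}^{N-1}\sqrt{(F_0+\dots+F_{n-1})F_n}\le t_N\sum_{n=0}^{N-1}F_n.$$

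**Proof.** The case $N=1$ is trivial. With $S=F_0+\dots+F_{N-1}$, the induction step is
$$t_NS+2\sqrt{SF_N}\le t_NS+S/t_{N+1}+t_{N+1}F_N=t_{N+1}(S+F_N).\qquad\square$$

**Theorem 4.2.** (i) If (B1) and (B3) hold and $\kappa t_N\le4\sigma$, then (P1) has exactly one solution.

(ii) If $\kappa t_N>4\sigma$, there is an instance satisfying (B1) and (B3), with horizon $N$, rank-one $K$, $f=0$ and affine $G$, that has at least three solutions. There is also one with horizon $N+1$, affine $f$ and $G=0$.

**Proof.** Part (ii) is proved in Section 6.4.

For (i), write $K_{jk}=\kappa\langle v_j,v_k\rangle$, where $|v_j|\le1$ and $\langle v_j,v_k\rangle\ge0$. Fix $n$ and put
$$V=v_{X_{n+1}},\quad\bar v=\mathbb EV,\quad r=|\bar v|,\quad y=\mathbb E[Y_nV],\quad z=\mathbb E[\xi_nV].$$
Then $g=\kappa\langle V,\bar v\rangle$ and $\delta g=\kappa\langle V,y+z\rangle$. Since $\mathbb E[Y_n\xi_n]=0$,
$$Q_n/\kappa=\langle y+2z,y+z\rangle-\mathbb E\big[Y_n\xi_n(\langle V,\bar v\rangle-r/2)\big].$$

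The first term is at least
$$|y|^2+2|z|^2-3|y||z|\ge-(3-2\sqrt2)|y||z|\ge-\tfrac14|y||z|.$$
The variables $Y_n$ and $\xi_n$ are centered, and $\mathbb E|V-\bar v|^2\le1-r^2$. The Cauchy–Schwarz inequality therefore gives $|y||z|\le(1-r^2)\sqrt{I_nF_n}$. For the second term we use $0\le\langle V,\bar v\rangle\le r$. Together,
$$Q_n\ge-\kappa\Big(\frac{1-r^2}4+\frac r2\Big)\sqrt{I_nF_n}=-\frac\kappa2\Big(1-\frac{(1-r)^2}2\Big)\sqrt{I_nF_n}.$$
If $r=1$, then $V$ is constant and $Q_n=0$. So there is $\rho\in(0,1)$ such that $Q_n\ge-\frac12\rho\kappa\sqrt{I_nF_n}$ for all $n$.

Since $I_0=0$ and $I_{n+1}\le I_n+F_n$, Lemma 4.1 yields
$$\sum_nQ_n\ge-\rho\,\frac{\kappa t_N}4\sum_nF_n\ge-\rho\sum_nF_n.$$
Lemmas 3.2 and 3.3 complete the proof. $\square$

### 4.3. Comparison with the earlier models and conditions

In the competitive model of [4], each row $P_i$ minimizes $\sum_jP_{ij}(c_{ij}(m,P)+U_j)$ with the other rows fixed. That model has no threshold.

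**Proposition 4.1.** Under (B1), the competitive model with cost (3) has exactly one solution for every horizon and exactly one stationary solution.

**Proof.** Each row problem is strictly convex. Put $a_{ij}=m_i(KP_i)_j$. The optimality equations are (4), with $2g_j$ replaced by $g_j+a_{ij}$ on the left and $g_k$ replaced by $a_{ik}$ on the right. With $a=a_{X_nX_{n+1}}$, the computation of Lemma 3.2 holds with
$$\begin{aligned}Q_n&=\delta m^{n+1}\cdot K\delta m^{n+1}+\mathbb E[\xi_n(\delta a-Y_na)]\\&=\delta m^{n+1}\cdot K\delta m^{n+1}+\sum_i(m_i^n)^2\,\delta P^n_i\cdot K\delta P^n_i\ \ge0.\end{aligned}$$
So every solution is nondegenerate. As $a$ is bounded, the proof of Lemma 3.3 applies. $\square$

Next, let $\Gamma_m(U)_i=\sum_jP_{ij}(c_{ij}(m,P)+U_j)$, where $P$ minimizes $H(m,\cdot,U)$. Assumption (A4), required in [5, Theorems 4.2 and 5.2], implies that
$$m\cdot\big(\Gamma_m(U')-\Gamma_{m'}(U')\big)+m'\cdot\big(\Gamma_{m'}(U)-\Gamma_m(U)\big)\ge0\tag{10}$$
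for all $m,m',U,U'$.

**Proposition 4.2.** Let $f(m)=\alpha m$ and $K=\kappa\,\mathrm{Id}$ with $\kappa>0$. If (10) holds, then $b_{ij}=b_i'+b_j''$ for some vectors $b'$ and $b''$.

**Proof.** Fix a positive $m$ and a vector $d$ with zero sum. The Hessian of $H$ in $P$ is positive definite, so $\Gamma$ is smooth near $m$. As a function of $m'$, the left side of (10) has a minimum at $m$. Hence $m\cdot D_m\Gamma_m(U)d$ is independent of $U$. The envelope theorem, applied to $m\cdot\Gamma_m(U)=\min_PH$, gives
$$m\cdot D_m\Gamma_m(U)d=\alpha\,m\cdot d+\kappa\,(dP)\cdot(mP).$$
When one coordinate of $U$ tends to $-\infty$, all rows concentrate on that state and $dP\to0$. Therefore $(dP)\cdot(mP)=0$ for every $U$.

Fix $j\ne k$. Take $U_j=0$, take $U_k$ large and fixed, and let the other coordinates tend to $+\infty$. By (5), a subsequential limit $P$ has rows supported on $\{j,k\}$, and
$$P_{ij}/P_{ik}=c\,e^{b_{ik}-b_{ij}}>1$$
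with $c\in(0,\infty)$ independent of $i$. Then $0=(dP)_j\big(2(mP)_j-1\big)$ forces $(dP)_j=0$ for all $d$. Thus $P_{ij}$, and hence $b_{ik}-b_{ij}$, is independent of $i$. $\square$

The penalty used in [5, Example 1] gives no positive threshold at all.

**Theorem 4.3.** Let $\alpha_1,\alpha_2,\alpha_3>0$, and consider
$$c_{ij}(m,P)=b_{ij}+\alpha_1m_i+\alpha_2(mP)_j-\alpha_3\frac{P_{ij}}{\ln P_{ij}},$$
with the last term extended by its limits at $0$ and $1$. There is an eight-state instance of (P1), with finite $b$ and constant $G$, that has at least three solutions. Some states in this instance are empty, including at time zero.

The proof is in Section 6.2.

## 5. Stationary solutions

**Theorem 5.1.** (i) If (B1) and (B2) hold and $\kappa\le4\sigma$, there is exactly one stationary solution.

(ii) For every $\kappa>4\sigma$ and $\alpha\ge0$, there are $s$ and $b$ such that the game with $f(m)=\alpha m$ and $K=\kappa\,\mathrm{Id}$ has at least three stationary solutions.

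**Proof.** Identity (9) uses only (6) and the diagonal form of $K$, so it holds in the stationary case. Together with (7), it gives $Q_0\ge-\rho F_0$ with $\rho=\frac14\max_jg_j<1$. Lemmas 3.2 and 3.3 prove (i). Part (ii) is proved in Section 6.3. $\square$

**Theorem 5.2.** For all $\kappa,\sigma>0$, there is a game satisfying (B1) and (B3), with rank-one $K$ and affine $f$, that has at least three stationary solutions.

The proof is in Section 6.4.

## 6. Examples

Each example reduces to a scalar equation. Three of them use the following fact.

**Lemma 6.1.** Let $h$ be smooth on an open interval, with limits $-\infty$ and $+\infty$ at its left and right ends. If $h'<0$ somewhere, then $h=\theta$ has at least three simple roots for some $\theta$.

**Proof.** Choose $x_1<x_2$ with $h(x_1)>h(x_2)$. Every value strictly between these two is taken at least three times. By Sard's theorem, one such value is regular. $\square$

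We first work with some weights $w_{ij}$ equal to zero, which forbids the corresponding transitions. System (5) and the forward equations remain smooth as long as no row of $w$ vanishes. Solving a nonsingular block of equations and substituting the result preserves invertibility of the Jacobian. A simple root of the final scalar equation therefore gives a solution that persists under small changes of the data. This lets us pass to positive weights, that is, to finite $b$, and to positive $m^0$.

### 6.1. Example 1: local congestion in the finite horizon

Take states $O,B,C,Z$ and allow only the transitions
$$O\to B,\quad O\to C,\quad B\to Z,\quad B\to C,\quad C\to C,\quad Z\to Z.$$
Their travel constants vanish, except that $b_{OB}=\beta$. All agents start at $O$. The terminal cost is $\gamma$ at $Z$ and zero elsewhere. Let $f(m)=\alpha m$, $K=\kappa\,\mathrm{Id}$ and $N\ge2$.

Put $q=P^0_{OB}$, $r=P^1_{BZ}$ and $z=qr$. At time one, the masses at $B$ and $C$ are $q$ and $1-q$. From time two on, the masses at $Z$ and $C$ are $z$ and $1-z$. Thus $q$ and $r$ determine all distributions, and backward recursion then determines all costs. In particular,
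$$\Delta:=U_Z^2-U_C^2=(N-2)(\alpha+\kappa)(2z-1)+\gamma.$$

Let $\chi(r)=r\ln r+(1-r)\ln(1-r)$. Optimality at $B$ at time one reads
$$\chi'(r)+2\kappa(2z-1)+\Delta=0.$$
Using this in (2), we obtain
$$\begin{aligned}U_B^1-U_C^1&=\alpha(2q-1)+\chi(r)-\chi(0)+r\big(\kappa(2z-1)+\Delta\big)\\&=\alpha(2q-1)+W(r)-\chi(0)-2\kappa r^2q,\end{aligned}$$
where $W(r)=\chi(r)-r\chi'(r)+\kappa r$. Optimality at $O$ at time zero reads
$$\chi'(q)+\beta+2\kappa(2q-1)+U_B^1-U_C^1=0.$$
With $L=4\kappa+2(N-2)(\alpha+\kappa)$, the system reduces to
$$\chi'(r)+Lqr=\theta,\tag{11}$$
$$\chi'(q)+2(\alpha+2\kappa-\kappa r^2)q+W(r)=\theta'.\tag{12}$$
The constants $\theta$ and $\theta'$ can be chosen freely through $\gamma$ and $\beta$.

The left side of (12) has positive derivative in $q$ and ranges over $\mathbb R$. It defines a smooth function $q(r)\in(0,1)$, independent of $N$, with
$$q'(r)=\frac{4\kappa rq-W'(r)}{\chi''(q)+2(\alpha+2\kappa-\kappa r^2)}.\tag{13}$$
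Choose $\theta'$ so that $q(1/2)=q_0$. Since $W'(1/2)=\kappa-2$ and $\chi''(q)=1/(q(1-q))$,
$$\frac{(rq)'(1/2)}{q_0}\longrightarrow1+\frac{2-\kappa}2=\frac{4-\kappa}2\qquad\text{as }q_0\to0.$$

For $\kappa>4$, fix $q_0$ so that $(rq)'(1/2)<0$. The function $h(r)=\chi'(r)+Lrq(r)$ then has $h'(1/2)<0$ for large $N$, and it satisfies the hypotheses of Lemma 6.1. The three simple roots have different values of $z=(\theta-\chi'(r))/L$. They persist for positive $w$ and $m^0$.

If $N\ge2$ is prescribed, add $Am_Z$ to $G_Z$ with $A>0$. This replaces $L$ by $L+A$ in (11), and we take $A$ large. Theorem 4.1(ii) follows. $\square$

The mechanism is as follows. To relieve the crowded state $C$, the social optimum sends agents from $B$ to $Z$ at a loss to themselves. This raises the individual cost of $B$, so fewer agents are sent there. For $\kappa>4$, raising $r$ can therefore lower the mass that reaches $Z$.

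### 6.2. Example 2: a penalty with finite slope at zero

The penalty of Theorem 4.3 contributes $\sum_j\psi(P_{ij})$ to row $i$, where $\psi(p)=-\alpha_3p^2/\ln p$. This function is $C^2$ on $[0,1)$, with $\psi'(0)=0$ and
$$\psi''(p)=\alpha_3\Big(-\frac2{\ln p}+\frac3{\ln^2p}-\frac2{\ln^3p}\Big)>0\qquad(0<p<1).$$
Since $\psi(1)=+\infty$, we replace each state of Example 1 by two copies and look for solutions that divide all mass equally between copies. The derivation of (11) and (12) applies with
$$\alpha=\alpha_1/2,\qquad\kappa=\alpha_2/2,\qquad\chi(r)=2\psi(r/2)+2\psi((1-r)/2).$$
Now $\chi$ is $C^2$ with $\chi''>0$ on the closed interval $[0,1]$. If (12) has no root in $[0,1]$, the optimality condition selects the corresponding endpoint. This defines a continuous function $q(r)$ on $[0,1]$.

Choose $r_0\in(0,1)$ so small that $W'(r_0)=\kappa-r_0\chi''(r_0)>0$. Choose $\theta'$ so that $q(r_0)=q_0\in(0,1)$. By (13), $(rq)'(r_0)$ tends to a strictly negative limit as $q_0\to0$. We can therefore fix $N$ large, and then $q_0$ small, so that $h(r)=\chi'(r)+Lrq(r)$ satisfies
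$$h'(r_0)<0,\qquad h(0)<h(r_0)<\chi'(1)\le h(1).$$
For $\theta=h(r_0)$, equation (11) has roots in $(0,r_0)$, at $r_0$, and in $(r_0,1)$. Their values of $z$ are different.

For each root, define every row by backward induction as the minimizer, over the allowed transitions, of
$$\sum_j\Big[p_j\big(b_{ij}+2\alpha_2m_j^{n+1}+U_j^{n+1}\big)+\psi(p_j)\Big].$$
The same rule is used for empty and occupied states. The rows are symmetric between copies by strict convexity, and (11) and (12) show that they reproduce the distributions.

Finally, give the forbidden transitions a sufficiently large finite cost. Because $\psi'(0)$ is finite, all three families of rows satisfy the Karush–Kuhn–Tucker conditions for the convex function $H$ on $\mathbb P^s$. This proves Theorem 4.3. $\square$

### 6.3. Example 3: local congestion in the infinite horizon

Let $\kappa>4$, $f(m)=\alpha m$ and $K=\kappa\,\mathrm{Id}$. Choose an integer $T\ge1$ and $\mu>0$ such that
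$$\kappa':=\kappa\big(1-(T+1)\mu\big)>4(T+1)/T,$$
and put $M=1-T\mu$. The states are $C,B,Z_1,\dots,Z_T$, and we write $Z_{T+1}=C$. For small $\eta>0$ and $1\le k\le T$, set
$$w_{CC}=e^{(\alpha+\kappa)M},\qquad w_{Z_kZ_k}=e^{(\alpha+\kappa)\mu},\qquad w_{BC}=w_{BZ_1}=1,$$
$$w_{CB}=\eta e^{-\beta},\qquad w_{Z_kZ_{k+1}}=\eta.$$
All other weights are $\eta^2$.

Write $m_B=\eta y$. At each state other than $C$, express stationarity as equality of the flows from and to other states, and divide by $\eta$. Together with the total mass condition and the cost equations in (5), this gives a system that is smooth at $\eta=0$. We solve it there.

At $i\in\{C,Z_1,\dots,Z_T\}$, the cost equation is $\lambda=(\alpha+\kappa)m_i-\ln w_{ii}$. With total mass one, this is a nonsingular linear system. Its solution is
$$\lambda=0,\qquad m_C=M,\qquad m_{Z_k}=\mu.$$
Put $V_i=U_i+2\kappa m_i$, normalize $V_C=0$, and let $r=P_{BZ_1}$. Equation (5) at $B$ gives
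$$V_{Z_1}=-\ln\frac r{1-r},\qquad V_B=\ln(1-r)+\kappa'r-\kappa M.$$
The balance equations are equivalent to
$$y=\frac{Me^{-\beta-V_B}}{w_{CC}},\qquad yr=\frac{\mu\exp(V_{Z_k}-V_{Z_{k+1}})}{w_{Z_kZ_k}}\quad(1\le k\le T).$$
Eliminating $V_B,y,V_{Z_T},\dots,V_{Z_2}$ leaves
$$(T+1)\ln\frac r{1-r}-T\kappa'r=\theta,$$
where $\theta$ can be chosen freely through $\beta$.

The derivative of the left side at $r=1/2$ is $4(T+1)-T\kappa'<0$. Lemma 6.1 gives three simple roots. At each root, $T\ln(yr)+\ln\frac r{1-r}$ has the same value, so the values of $y$ are different.

The three solutions persist for small $\eta>0$. Each resulting $m$ has sum one and is invariant under a positive stochastic matrix, so it is a positive distribution. This proves Theorem 5.1(ii). $\square$

### 6.4. Example 4: nonlocal congestion on a binary tree

Suppose that $\kappa t_N>4$. The states are a state $C$ and all words of length at most $N$ over $\{-1,+1\}$. The empty word $\varnothing$ is the root, and the words of length $N$ are the leaves.

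Put $v_j=1$ if $j=C$ or if $j$ ends in $+1$, and $v_j=0$ otherwise. Let $K_{jk}=\kappa v_jv_k$. For a word $u$ that is not a leaf and $\varepsilon=\pm1$, set
$$w_{u,u\varepsilon}=\tfrac12\exp(2\kappa v_{u\varepsilon}-\kappa/2).$$
The transitions from the leaves to $C$, and from $C$ to itself, have weight one. All other weights are $\eta^2$.

**(1) The response of the tree.** Take $\eta=0$ and $f=0$, and freeze $g=\kappa v$. Give the leaves the cost $p\varphi$, where $p\in\mathbb R$ and $\varphi$ is chosen below. Backward recursion in (5) defines costs $u_j(p)$ and transition probabilities on the tree. Let $R(p)$ be the expectation of $\varphi$ at the leaf reached from the root. This function is smooth and bounded.

At $p=0$ all costs $u_j$ vanish, and the letters $\varepsilon_1,\dots,\varepsilon_N$ are independent fair signs. Let $J_n=u'_{X_n}(0)$, and let $\xi_n$ be the logarithmic derivative at $p=0$ of the transition probability from $X_n$ to $X_{n+1}$. By (4),
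$$\xi_n+J_{n+1}=J_n+\tfrac\kappa2\mathbb E[\xi_n\varepsilon_{n+1}\mid X_n],\qquad\mathbb E[\xi_n\mid X_n]=0,\qquad J_N=\varphi.$$
These equations determine $(\xi,J)$ uniquely from $\varphi$, backward in time. We may therefore prescribe $\xi$, set $J_0=0$, and use them to define $\varphi$. With $Y_n=\xi_0+\dots+\xi_{n-1}$, choose
$$\xi_0=\varepsilon_1,\qquad\xi_n=\varepsilon_{n+1}Y_n/t_{n+1}\quad(1\le n<N).$$
Then
$$\varphi=-Y_N+\frac\kappa2+\frac\kappa2\sum_{n=1}^{N-1}\frac{Y_n}{t_{n+1}}.$$

The sequence $(Y_n)$ is a centered martingale, and $I_n=\mathbb EY_n^2$ satisfies $I_{n+1}=(1+t_{n+1}^{-2})I_n$ for $n\ge1$. Hence $t_{n+1}I_{n+1}-t_nI_n=2I_n/t_{n+1}$. Since $Y_N$ is the logarithmic derivative of the probability of the leaf,
$$R'(0)=\mathbb E[Y_N\varphi]=-I_N+\frac\kappa2\sum_{n=1}^{N-1}\frac{I_n}{t_{n+1}}=\Big(\frac{\kappa t_N}4-1\Big)I_N>0.\tag{14}$$

Extend $\varphi$ by zero outside the leaves. For $A>0$ and $\eta>0$, the affine map
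$$\Phi(m)=\big(A\,\varphi\cdot m/\eta+\theta\big)\varphi$$
is monotone.

**(2) The finite horizon.** Put initial mass $\eta$ at the root, $\eta^2$ at each other word, and the remainder at $C$. Take $f=0$ and $G=\Phi$. In terms of the rescaled masses $m_u/\eta$ of the words, the system is smooth at $\eta=0$.

At $\eta=0$ we have $g=\kappa v$, and the rescaled mass at time $n$ lies on the words of length $n$. Write the terminal cost as $p\varphi$. The backward equations, followed by the forward equations, express all unknowns in terms of $p$. The remaining equation is
$$p-AR(p)=\theta.$$
By (14), we can choose $A$ with $AR'(0)>1$. Lemma 6.1 gives three simple roots, which persist for small $\eta>0$. Different values of $p$ give different terminal distributions.

For horizon $N+1$, take $f=\Phi$ and $G=0$ instead. At $\eta=0$, the leaves carry rescaled mass only at time $N$, when their cost is $p\varphi+\kappa$. The added constant does not affect the transition probabilities, so the scalar equation is the same. This proves Theorem 4.2(ii).

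**(3) The infinite horizon.** Given any $\kappa>0$, choose $N$ with $\kappa t_N>4$. Take $f=\Phi$ and change $w_{C\varnothing}$ to $\eta$. Rescale the masses of the words as before, normalize $U_C=0$, and write $f(m)=p\varphi$.

At $\eta=0$, the cost equations give $\lambda=\kappa$ and $U_j=u_j(p)-(N-n)\kappa$ for words $j$ of length $n$. The balance equations give rescaled mass $\exp((N+2)\kappa-u_\varnothing(p))$ at the root and determine the masses down the tree. The remaining equation is
$$h(p):=p-Ae^{(N+2)\kappa}e^{-u_\varnothing(p)}R(p)=\theta.$$
We have $u_\varnothing(0)=0$ and $u'_\varnothing(0)=J_0=0$. By (14), $h'(0)<0$ for large $A$.

By (2), $u_\varnothing(p)$ is the expected total cost along the tree. The expected running costs are bounded, so $u_\varnothing(p)=pR(p)+O(1)$. Consequently $e^{-u_\varnothing(p)}R(p)$ is bounded above for $p\ge0$ and bounded below for $p\le0$. Thus $h(p)\to\pm\infty$ as $p\to\pm\infty$.

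Lemma 6.1 again gives three simple roots. They yield stationary solutions with different distributions for small $\eta>0$, which proves Theorem 5.2. $\square$

## 7. Conclusions

For linear arrival congestion, monotone $C^1$ state costs and an entropy penalty, we have found the exact worst-case range of uniqueness for the social optimum problem of finite MFGs. For local congestion it is $\kappa\le4\sigma$, both over finite horizons and for stationary solutions. For positive semidefinite kernels with entries in $[0,\kappa]$ and monotone terminal costs, it is $\kappa t_N\le4\sigma$, and there is no positive stationary threshold.

If only constant terminal costs are allowed, our results place the nonlocal threshold between $4\sigma/t_N$ and $4\sigma/t_{N-1}$ for $N\ge3$. This determines its asymptotics but not its exact value.

## References

[1] J.-M. Lasry, P.-L. Lions, Mean field games, Japanese Journal of Mathematics 2 (2007) 229–260.

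[2] M. Huang, R. P. Malhamé, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, Communications in Information and Systems 6 (2006) 221–251.

[3] M. Bardi, M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, ESAIM: Control, Optimisation and Calculus of Variations 25 (2019) 44.

[4] D. A. Gomes, J. Mohr, R. R. Souza, Discrete time, finite state space mean field games, Journal de Mathématiques Pures et Appliquées 93 (2010) 308–328.

[5] Z. Niu, S. Huang, L. Ren, W. Yao, X. Zhang, Social optimum of finite mean field games: existence and uniqueness of equilibrium solutions in the finite horizon and stationary solutions in the infinite horizon, arXiv:2408.04291 (2024).

[6] P. Cardaliaguet, C.-A. Lehalle, Mean field game of controls and an application to trade crowding, Mathematics and Financial Economics 12 (2018) 335–363.

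[7] R. Carmona, G. Dayanikli, F. Delarue, M. Laurière, From Nash equilibrium to social optimum and vice versa: a mean field perspective, arXiv:2312.10526 (2023).

[8] K. Cui, H. Koeppl, Approximately solving mean field games via entropy-regularized deep reinforcement learning, AISTATS, PMLR 130 (2021), arXiv:2102.01585.

[9] A. Cecchin, L. Di Persio, N. Fraccarolo, A uniqueness result for finite-state mean field games with non-separable Hamiltonian, arXiv:2607.22537 (2026).

[10] A. Briani, P. Cardaliaguet, Stable solutions in potential mean field game systems, Nonlinear Differential Equations and Applications 25 (2018) 1.
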